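# The value of an active bin: resource augmented bounded space bin packing in random order

Claude

*Autonomous unpublished manuscript*

**Abstract**

An on-line bin packing algorithm uses $k$-bounded space if at most $k$ of its bins are active at any time. Suppose that its bins have size $b\ge1$ and that it is compared with an optimal packing into bins of size 1. For adversarial orders, Epstein and Kleiman showed that three active bins with repacking attain the best possible ratio $\rho(b)$, so further active bins are worthless. We determine their worth when an arbitrary unknown list arrives in uniformly random order. For fixed $b<2$ and $k\to\infty$, the best asymptotic ratio of a randomized $k$-bounded space algorithm is $1+\Theta(\log k/k)$ if $b=1$, it is $1+\Theta(1/k)$ if $1<b<4/3$, and it is $1+2^{-\Theta(k)}$ if $4/3\le b<2$. Our algorithms never repack and do not know the length of the list. The lower bounds hold even with complete repacking of the active bins.

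## 1 Introduction

**Problem definition.** A list $L$ of items with sizes in $(0,1]$ has to be packed into bins of size $b\geq 1$. An *on-line* algorithm packs each item when it arrives, knowing neither the later items nor their number. A bin is *active* from its opening until it is closed, and a closed bin never changes. A *$k$-bounded space* algorithm has at most $k$ active bins at all times. In the model with *repacking*, it may also redistribute the contents of its active bins freely.

The designer of a loading dock thus has three resources: more loading positions, larger trucks, and the labor to move goods between trucks. Worst-case analysis says little about the first and the third, because a long sorted list defeats any fixed number of positions. We let the adversary choose the items but not their order, and ask how many positions are needed to come within a factor $1+\varepsilon$ of the optimum.

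**Performance evaluation.** Let $OPT(L)$ be the least number of bins of size 1 that hold $L$. Let $A_b(L)$ be the number of bins of size $b$ used by algorithm $A$ when $L$ arrives in uniformly random order. Following Kenyon [16], the *asymptotic random-order ratio* of $A$ is
$$\limsup_{N\to\infty}\ \sup\{\mathbb E[A_b(L)]/N : OPT(L)=N\}.$$
Let $R_k(b)$ be its infimum over randomized on-line $k$-bounded space algorithms without repacking. Let $R^{rep}_k(b)\le R_k(b)$ be the infimum when repacking is allowed. The space restriction must hold in every execution. Running time is not restricted.

**Preliminaries.** Let $\nu$ be a finite measure on $[0,1]$ with finite support. Mass at 0 needs no packing and is ignored. A *configuration* $c$ is a multiset of sizes with sum at most 1, and $a_{cz}$ is the multiplicity of $z$ in $c$. Put
$$s(\nu)=\sum_z z\,\nu(z),\qquad \lambda(\nu)=\min\Big\{\sum_c y_c:\ y\ge0,\ \sum_c a_{cz}y_c=\nu(z)\text{ for all }z>0\Big\}.$$
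The function $\lambda$ is homogeneous and subadditive, and it does not increase when mass is deleted or moved to smaller sizes. Also $s(\nu)\le\lambda(\nu)\le2s(\nu)$. We identify a list with its counting measure, so $\lambda(L)\le OPT(L)$.

**Lemma 1.** *Suppose that $\nu[x,1]\le\mu[x,1]+e(x)$ for all $x\in(0,1]$, where $e\ge0$ is nonincreasing. Then $\lambda(\nu)\le\lambda(\mu)+2\int_0^1e(x)\,dx$.*

**Proof.** Let $\epsilon$ be the measure on the positive support of $\nu$ that satisfies $\epsilon[z,1]=e(z)$ at each such point $z$. Then $s(\epsilon)\le\int_0^1 e$, and $\nu[x,1]\le(\mu+\epsilon)[x,1]$ for all $x>0$. Hence $\lambda(\nu)\le\lambda(\mu+\epsilon)\le\lambda(\mu)+2s(\epsilon)$. □

Our algorithms send some items to *overflow*, which is packed by Next Fit in one active bin. Overflow of total size $v$ costs at most $2v+1$ bins.

We write $\psi(x)=\sqrt{x\ln(x+2)}$. This function is concave, being a geometric mean of nonnegative concave functions, and $\psi(x/2)\le\psi(x)/\sqrt2$.

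We use three published results.

- **(F1)** [3] For a martingale starting at 0, with increments bounded by 2 and sum of conditional variances at most $v\ge1$, the twelfth moment of its maximal absolute value is $O(v^6)$.
- **(F2)** [13] Hypergeometric variables obey the Chernoff bounds. In particular, if $H$ is hypergeometric and $a\geq0$, each of the events $\sqrt H>\sqrt{\mathbb EH}+a$ and $\sqrt H<\sqrt{\mathbb EH}-a$ has probability at most $e^{-a^2}$. (This form uses $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.)
- **(F3)** [1] For $n$ red and $n$ blue independent uniform points in the unit square, the shortest red-blue perfect matching has expected length $\Omega(\sqrt{n\log n})$.

**Previous work.** For adversarial orders, Lee and Lee [17] proved that the best bounded space ratio is $h_\infty\approx1.691$. Galambos and Woeginger [11] attained it with three active bins and repacking. Csirik and Woeginger [7] found the corresponding bound $\rho(b)$ for bins of size $b$. It is an infinite series whose first term is $1/\lfloor b\rfloor$. Epstein and Kleiman [9], whose paper is our starting point, attained $\rho(b)$ with three bins and repacking, and observed that repacking cannot beat it.

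For $n$ independent uniform sizes, Coffman and Shor proved that $k$ active bins force expected waste $\Omega(n/k)$; see [6]. With unbounded space, Shor [21, 22] showed that the optimal on-line waste for this distribution is $\Theta(\sqrt{n\log n})$. Rhee and Talagrand [20] obtained additive error $O(\sqrt n\log^{3/4}n)$ for every distribution. For independent integer sizes, Naaman and Rom [19] analyzed particular bounded space rules, and Gupta and Radovanović [12] gave space-waste trade-offs that depend on the integer bin capacity.

In random order, Next Fit still has ratio 2 [5]. Without a space restriction, Fischer [10] obtained ratio $1+\varepsilon$, and Liu and Li [18] obtained additive error $O(\sqrt n)$ when $n$ is known. Darmasubramanian, Jha, Khan and Sreenivas [8] recently obtained ratio 1. Such algorithms can be restarted after every $\Theta(k)$ bins, but even a square-root additive error then gives only an excess of order $k^{-1/2}$.

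We borrow several ideas. Packing according to a plan computed from a sample appears in [20, 10, 8]. Grouping by size class and using a basic LP solution are due to Karmarkar and Karp [15]. Balancing counters on a ring by a tree of uncorrelated biases, with a mean-square analysis, goes back to Shor [22]; related constructions appear in Kanoria [14] and in Bansal and Feldheim [2]. We need a high-probability version and prove it in full. Our lower bound for $b=1$ adapts Shor's use of (F3) in [21] to bounded space with repacking.

**Our results and organization of the paper.**

**Theorem 2.** *Fix $b\in[1,2)$. As $k\to\infty$, both $R_k(b)-1$ and $R_k^{rep}(b)-1$ are*
$$\Theta\Big(\frac{\log k}{k}\Big)\ \text{ if } b=1,\qquad \Theta\Big(\frac1k\Big)\ \text{ if } 1<b<\tfrac43,\qquad 2^{-\Theta(k)}\ \text{ if } \tfrac43\le b<2.$$
*The implied constants may depend on $b$.*

So ratio $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$, $\Theta(\varepsilon^{-1})$ and $\Theta(\log\varepsilon^{-1})$ active bins in the three ranges. Repacking saves at most a constant factor in this number. The hardest part is the first upper bound, which holds in the following uniform form.

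**Theorem 3.** *There is an absolute constant $C$ such that, for every sufficiently large $k$, some randomized on-line $k$-bounded space algorithm $A$ without repacking satisfies, for every list $L$ in random order,*
$$\mathbb E[A_1(L)]\le\Big(1+\frac{C\log k}{k}\Big)OPT(L)+C\,\psi(OPT(L)).$$

It follows that all terms of $\rho(b)$ after the first are due to the order of the list.

**Corollary 4.** *For every $b\ge1$ and sufficiently large $k$,*
$$\frac1{\lfloor b\rfloor}\le R_k^{rep}(b)\le R_k(b)\le\frac{1+O(\log k/k)}{\lfloor b\rfloor}.$$

We do not determine the exact rate of convergence for $b\ge2$.

The main difficulty is that a planned bin may have many slots, and one slot that is filled early or late keeps the whole bin active. Section 2 defines an algorithm for a known distribution that gives every slot a due time. Section 3 proves its space bound and Section 4 bounds its cost. Section 5 treats bins of size $4/3$. Section 6 passes to unknown lists and proves the lower bounds.

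## 2 The algorithm PLAN

Let $m=2^h$ be sufficiently large, and let bins have size 1. The items are independent, with a known, finitely supported distribution $\mu$ on $\{0\}\cup(m^{-2},1]$, where $s(\mu)>0$. Put $\tau=m/s(\mu)$. In $\tau$ steps, items of expected total size $m$ arrive.

**Classification of the items.** A *grouping* labels each nonzero item, independently and possibly at random, either as *light* or with a *type* $(i,j)$, where $1\le j\le J_i$. We call $i$ the *class*. The requirements are as follows.

- $J_i\le m$ is a power of two, and all types of class $i$ have the same probability $p_i$.
- There are *slot sizes* $z_{i1}\le\dots\le z_{iJ_i}=\alpha_i\le 1$, and an item of type $(i,j)$ has size in $[z_{ij}/2,z_{ij}]$.
- The parameters satisfy
$$p_i\tau\ge1,\qquad\sum_iJ_i\le2m,\qquad\sum_{i:J_i>1}\frac{J_ih^2}{p_i\tau}\le2m.\tag{1}$$

Put $P_i=J_ip_i$. Let $\nu$ give mass $p_i$ to each $z_{ij}$, so that $\lambda(\nu)\le4s(\mu)$. Specific groupings are chosen in Section 4.

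**Definition of the plan.** Treat different types as different sizes, and take a basic optimal solution $y$ for $\lambda(\nu)$. It has at most $2m$ positive variables. For each $c$ with $y_c>0$ and each $r=1,2,\dots$, there is a *planned bin* with the slots of $c$ and with time interval $[(r-1)/y_c,\ r/y_c]$.

**Lemma 5.** *The slots of type $(i,j)$ can be numbered $1,2,\dots$ so that the interval of the bin containing slot $q$ meets $[(q-1)/p_i,\ q/p_i]$.*

**Proof.** Join a slot in a bin of configuration $c$ to the number $q$, with weight $y_c$ times the length of the intersection of the two intervals. The weights at a slot sum to 1. The weights at a number sum to $\sum_ca_{c,(i,j)}y_c/p_i=1$. Thus the graph of positive weights, which is bipartite and locally finite, satisfies Hall's condition on both sides. It therefore has a perfect matching. □

**The balancing rule.** Consider $J=2^g$ counters $N_1,\dots,N_J$, initially zero. A *token* of type $j$ increments $N_j$ or, if it is *passed*, $N_{j+1}$, where $N_{J+1}$ means $N_1$. If $J=1$, nothing is passed.

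Otherwise, the *nodes* are the dyadic subintervals of $\{1,\dots,J\}$ with at least two elements. A node of depth $\ell$ has $J2^{-\ell}$ elements. Put
$$\delta_\ell=\tfrac1{100}\max\{h^{-1/2},\,2^{-\ell/4}\}.$$
For a node $I$, let $D_I$ be the sum of the counters in its left half, minus the sum in its right half, plus an offset $\pm\frac12$. The offsets are chosen at the start by independent fair coins. Let $\sigma_I$ be the sign of $D_I$.

Before each token, compute numbers $F(0),\dots,F(J)\in(0,1)$ from the root downwards. Set $F(0)=F(J)=\frac12$. For a node $I=\{a+1,\dots,a'\}$ of depth $\ell$, set
$$\bar F_I=\frac{F(a)+F(a')}2,\qquad\kappa_I=\min\{\bar F_I,1-\bar F_I\},\qquad F\Big(\frac{a+a'}2\Big)=\bar F_I+\sigma_I\delta_\ell\kappa_I .$$
A token of type $j$ is passed with probability $F(j)$.

**The packing algorithm.** PLAN works in blocks of $\lceil m\tau\rceil$ steps. Every block starts with a fresh copy of the plan and a fresh balancing rule for each class. The counters of class $i$ are $N_{ij}$, and $n_i=\sum_jN_{ij}$. The constant $C_0$ comes from Theorem 6 below. Step $t$ of a block is as follows.

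1. Label the new item. If it is light, send it to overflow.
2. For each class $i$, let $\chi_i\in\{0,1\}$ indicate whether the item belongs to it, and let $\Delta_i=n_i+\chi_i-P_it$.
   - If $\Delta_i>P_i\tau$, send the item to overflow.
   - If $\Delta_i<-P_i\tau$, issue a dummy token of a uniformly random type of class $i$.
   - Otherwise, if $\chi_i=1$, issue a token of the item's type.
3. Apply the balancing rules to the new tokens. If now $\sum_j(N_{ij}-n_i/J_i)^2>C_0J_ih^2$ for some $i$, *abort*: send the current item, if still unpacked, and the rest of the block to overflow.
4. Otherwise, a token that raised $N_{ij}$ to $q$ *consumes* slot $q$ of type $(i,j)$. If the token belongs to the item, put the item in that slot. The exception is a token passed from type $J_i$ to type 1, whose item goes to overflow.
5. Close every planned bin whose slots are all consumed. At the end of the block, close all planned bins.

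A planned bin is opened only when it receives an item.

## 3 Proof of correctness

An item enters a slot of its own type or of the next larger type, so no bin is overfilled. We first show that aborting is rare, and then bound the number of active bins.

**Theorem 6.** *There is an absolute constant $C_0$ such that the following holds for all sufficiently large $h$ and all $J=2^g\le2^h$. If the token types are independent and uniform, then after any fixed number $t$ of tokens,*
$$\Pr\Big[\sum_j(N_j-t/J)^2>C_0Jh^2\Big]\le2^{-10h}.$$

**Proof.** Assume $J\ge2$. A token *visits* $I=\{a+1,\dots,a'\}$ if it increments a counter in $I$. This has probability $M_I/J$, where
$$M_I=|I|+F(a)-F(a')\in\big[\,|I|/2,\ 3|I|/2\,\big].$$
Given a visit to a node $I$ of depth $\ell$, the left half is visited with probability $\frac12-\sigma_I\delta_\ell\kappa_I/M_I$. Therefore $W_I=|D_I|-\frac12$ changes at a visit to $\max\{W_I+\xi,0\}$, where $\xi=\pm1$ has mean $-2\delta_\ell\kappa_I/M_I$.

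Both $\kappa_I$ and $M_I$ depend only on the signs of the proper ancestors of $I$. So the process can be generated level by level, with independent randomness at each node. Conditioned on the entire histories of all nodes of depth less than $\ell$, two facts follow.

- **(a)** The subtrees rooted at depth $\ell$ have fixed visiting times and evolve independently.
- **(b)** For $I$ of depth $\ell$, the sign $\sigma_I$ at any fixed time is uniform. Indeed, the initial law and the transitions of $D_I$ are invariant under negation.

Put $X_I=\delta_\ell|D_I|/|I|$, evaluated after $t$ tokens. By orthogonality of the Haar basis, and since $|D_I|\ge\frac12$,
$$\sum_j(N_j-t/J)^2\le4\sum_I\frac{D_I^2}{|I|}=4J\sum_\ell2^{-\ell}\delta_\ell^{-2}\sum_{I\text{ of depth }\ell}X_I^2.\tag{2}$$
Let $\ell_0=\lceil\sqrt h\rceil$. Call the nodes of depth less than $\ell_0$ *high*, and the others *low*.

**Claim 1.** *Conditioned on the histories of the nodes of smaller depth, $\Pr[X_I\ge x]\le2e^{-x/2}$ for high $I$, and $\Pr[X_I\ge2^{\sqrt h/50}x]\le2e^{-x/2}$ for all $I$.*

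**Proof.** By induction, the values of $F$ at both ends of a node of depth $\ell$ are at distance at least
$$\underline\kappa_\ell=\tfrac12\prod_{r<\ell}(1-\delta_r)\ge\tfrac12\,2^{-(\ell/\sqrt h+7)/50}$$
from $\{0,1\}$. Hence $\kappa_I\ge\underline\kappa_\ell$. This bound is at least $\frac14$ for $\ell\le\ell_0$, and at least $\frac142^{-\sqrt h/50}$ for all $\ell$.

Let $\beta=\delta_\ell\underline\kappa_\ell/|I|$. The walk $W_I$ is dominated by the reflected walk with mean step $-\beta$ in its stationary state. Thus $\Pr[W_I\ge w]\le\big(\frac{1-\beta}{1+\beta}\big)^w\le e^{-2\beta w}$. It follows that $\Pr[X_I\ge x]\le2e^{-2\underline\kappa_\ell x}$. □

**Claim 2.** *Conditioned on the histories of the high nodes, $\mathbb E[\kappa_I^{-8}]=O(1)$ for every low $I$ at every fixed time.*

**Proof.** Let $\varphi(x)=x^{-8}+(1-x)^{-8}$. At the ends of the nodes of depth $\ell_0$ we have $\varphi(F)\le2\cdot4^8$. By convexity, $\mathbb E\varphi(\bar F_I)$ is at most the larger of the two values of $\mathbb E\varphi(F)$ at the ends of $I$. By (b) and Taylor's formula, the value of $\mathbb E\varphi(F)$ at the midpoint is at most $(1+O(\delta_\ell^2))\,\mathbb E\varphi(\bar F_I)$. The claim follows by induction, since $\sum_{\ell<h}\delta_\ell^2=O(1)$ and $\kappa_I^{-8}\le\varphi(\bar F_I)$. □

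**Claim 3.** *Under the same conditioning, $\mathbb E[X_I^2]=O(1)$ for every low $I$.*

**Proof.** Let $I$ have depth $\ell$, and let $G\supseteq I$ have depth $\ell_0$. Number the visits to $G$ by $u=1,\dots,T$. Their times are fixed by the conditioning. Let $\xi_u$ be the step $\xi$ of $I$ at visit $u$, with $\xi_u=0$ if $I$ is not visited. Given the past,
$$\Pr[\xi_u\ne0]\le 3|I|/|G|,\qquad\mathbb E[\xi_u]\le-\delta_\ell\kappa_I(u)/|G|.$$
Unrolling the recursion gives $W_I=\max_{0\le v\le T}\sum_{u>T-v}\xi_u$.

Put $d=|I|/\delta_\ell$ and $T_0=\lceil d|G|/\delta_\ell\rceil$. Subtract from each $\xi_u$ its conditional mean. Let $A_r$ be the largest absolute value of a suffix sum of these centered terms, over suffixes of length at most $2^rT_0$. The conditional variances in this range sum to at most $6\cdot2^rd^2$. By (F1), $\mathbb EA_r^{12}=O(2^{6r}d^{12})$.

If a maximizing $v$ is at most $T_0$, then $W_I\le A_0$. Otherwise $2^{r-1}T_0<v\le2^rT_0$ for some $r\ge1$, and
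$$0\le W_I\le A_r-2^{r-1}d\,\bar\kappa_r,$$
where $\bar\kappa_r$ is the average of $\kappa_I(u)$ over the last $2^{r-1}T_0$ visits. In both cases,
$$W_I^2\le A_0^2+\sum_{r\ge1:\ 2^{r-1}T_0<T}\frac{A_r^6}{(2^{r-1}d\,\bar\kappa_r)^4}.$$
Claim 2 and Jensen's inequality give $\mathbb E\bar\kappa_r^{-8}=O(1)$. By Cauchy–Schwarz, term $r$ has expectation $O(2^{-r}d^2)$. Finally, $X_I=(W_I+\frac12)/d$. □

We now bound (2). By Claim 1, except with probability $2^{h+1}e^{-10h}$,
$$X_I\le20h\ \text{ for all high }I,\qquad X_I\le20h\,2^{\sqrt h/50}\ \text{ for all }I.\tag{3}$$

For high $I$, let $Y_I=X_I^2\,\mathbf 1[X_I\le20h]$. Conditioned on the smaller depths, Claim 1 gives
$$\mathbb Ee^{Y_I/(80h)}\le1+\mathbb E\big[X_I^2e^{X_I/4}\big]/(80h)=1+O(1/h).$$
By (a) and Markov's inequality, the sum of the $Y_I$ at depth $\ell$ is $O(2^\ell+h^2)$, except with probability $e^{-10h}$. If these bounds and (3) hold, the high nodes contribute
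$$\sum_{\ell<\ell_0}O\big(\min\{h,2^{\ell/2}\}(1+h^22^{-\ell})\big)=O(h^2)$$
to the sum over $\ell$ in (2).

The low nodes, if there are any, contribute the average over the $2^{\ell_0}$ nodes $G$ of depth $\ell_0$ of
$$Z_G=\sum_{I\subseteq G}\frac{|I|}{|G|}\,\delta_{\mathrm{depth}(I)}^{-2}X_I^2 .$$
Given the high nodes, the $Z_G$ are independent by (a), and they have expectations $O(h^2)$ by Claim 3. Under (3) they are at most a number $B=O(h^42^{\sqrt h/25})$. Apply Hoeffding's inequality to the variables $\min\{Z_G,B\}$. Their average exceeds its mean by more than 1 with probability at most $\exp(-2\cdot2^{\ell_0}/B^2)$, which is below $e^{-10h}$ for large $h$.

The total failure probability is at most $(2^{h+1}+\ell_0+1)e^{-10h}\le2^{-10h}$. □

**Lemma 7.** *After step $t$ of a block that has not aborted, $|n_i-P_it|\le P_i\tau$. The first two cases of Step 2 occur for class $i$ at most $t/\tau$ times in expectation during the first $t$ steps.*

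**Proof.** The first statement follows by induction, using $P_i\tau\ge1$. In particular, the first case of Step 2 can occur only when $\chi_i=1$.

Adding $\chi_i-P_i$ increases the square of the deviation by at most $P_i$ in expectation. Each of the two corrections decreases it by $2|\Delta_i|-1\ge P_i\tau$. The square starts at 0 and remains nonnegative, which gives the second statement. □

**Theorem 8.** *In every execution, PLAN has $O(m)$ active bins. In the first $t$ steps of a block it opens at most $t\lambda(\nu)+O(m)$ planned bins.*

**Proof.** No planned bin is opened at or after an abort, and at most one is opened in any step. So it suffices to consider the end of a step $t$ before any abort. The number of planned bins whose intervals meet $[t-3\tau,t+3\tau]$ is at most
$$\sum_{c:y_c>0}(6\tau y_c+2)\le6\tau\lambda(\nu)+4m=O(m).$$
Call a planned bin *late* if its interval precedes this window and it has an unconsumed slot. Call it *early* if its interval follows the window and it has a consumed slot. Every active planned bin outside the window is late or early.

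By Lemma 5 and $p_i\tau\ge1$, an unconsumed slot $q$ of type $(i,j)$ in a late bin satisfies $N_{ij}<q\le p_it-2p_i\tau$. A consumed slot in an early bin satisfies $p_it+2p_i\tau+1\le q\le N_{ij}$. By Lemma 7, the number of such slots of type $(i,j)$ is at most
$$\big(|N_{ij}-p_it|-2p_i\tau\big)_+\le\big(|N_{ij}-n_i/J_i|-p_i\tau\big)_+\le\frac{(N_{ij}-n_i/J_i)^2}{p_i\tau}.$$
This vanishes when $J_i=1$. By Step 3 and (1), its sum over all types is at most $2C_0m$. This proves the space bound.

Every bin opened so far is early or has an interval starting by time $t+3\tau$. There are at most $(t+3\tau)\lambda(\nu)+2m$ bins of the latter kind. □

## 4 The cost of PLAN

**Lemma 9.** *Let $s_0$ be the expected total size of light items per step. On $n$ items, the expected cost of PLAN is at most*
$$n\lambda(\nu)+n\cdot O\Big(s_0+\sum_{i:J_i>1}p_i\alpha_i+\frac{1+\sum_i\alpha_i}{\tau}\Big)+O(m).$$

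**Proof.** There are at most $n/(m\tau)+1$ blocks. By Theorem 8, they use $n\lambda(\nu)+O(n/\tau+m)$ planned bins.

The expected overflow from Step 1 is at most $ns_0$. From Step 2 it is at most $n\sum_i\alpha_i/\tau$, by Lemma 7. From Step 4 it is at most $n\sum_{i:J_i>1}p_i\alpha_i$.

Nonzero sizes exceed $m^{-2}$, so $P_i\tau\le m^3$. By Lemma 7, a class issues at most $3m^4$ tokens in a block. Their types are independent and uniform, because the decision to issue a token depends only on the sequence of classes. By Theorem 6 and a union bound, a block aborts with probability $O(m^{-5})$. The items after an abort are independent of it and have expected total size $O(m^2)$. So aborts cost $O(1)$ per block in expectation. □

**Theorem 10.** *Let $\mu$ be a known, finitely supported distribution on $(0,1]$, and let $m$ be a sufficiently large power of two. With $O(m)$ active bins and no repacking, any number $n$ of independent items can be packed on-line at expected cost at most*

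*(i) $(1+O(\log m/m))\,n\lambda(\mu)+O(m)$, using bins of size 1;*

*(ii) $(1+O(1/m))\,n\lambda(\mu)+O(m)$, using bins of any fixed size $b>1$.*

*The constants and the threshold for $m$ are absolute in (i), and depend only on $b$ in (ii).*

**Proof.** We first remove the *tiny* items, those of size at most $m^{-2}$.

A tiny item $x$ creates a *container* of size $1/m$ with probability $mx$. PLAN receives the container in place of $x$, or an item of size 0 if none is created. A new container joins a *pool*, unless the pool already has $m$ members, in which case the container is *rejected* and stays empty. Then $x$ goes into the oldest container of the pool, or to overflow if the pool is empty. A container leaves the pool when its free space falls below $m^{-2}$. We postpone closing any bin that holds a member of the pool. This takes at most $m$ further active bins.

Fix the tiny items, and let $v$ be their total size. Let $Q$ be the free space in the pool. Let $\tilde Q$ be $Q$ plus the capacity created by the next item $x$, minus $x$. Then $\mathbb E\tilde Q^2\le Q^2+x/m$. The new value of $Q^2$ is at most $\tilde Q^2$. After a rejection it is at most $\tilde Q^2-1/m$, since then $\tilde Q\ge1-m^{-2}$ and capacity $1/m$ is removed. Hence the expected rejected capacity is at most $v/m$.

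The expected capacity created is $v$. The expected space left in departing containers is at most $v/m$, and at most 1 remains in the pool. So the expected overflow of tiny items is at most $2v/m+1$.

PLAN receives independent items from a distribution $\mu'$ with $s(\mu')=s(\mu)$. Take an optimal solution for $\mu$. In each configuration, replace the tiny items, of total size $u$ say, by $\lfloor mu\rfloor$ containers. The missing containers have mass at most $\lambda(\mu)$ and can be packed $m$ to a bin. Thus $\lambda(\mu')\le(1+1/m)\lambda(\mu)$. It therefore suffices to treat $\mu'$, which we rename $\mu$. Note that $1/\tau\le\lambda(\mu)/m$.

(i) For $0\le i<2h$, consider the sizes in $(2^{-i-1},2^{-i}]$, and put
$$w_i=1+h2^{-i/2},\qquad\pi_i=w_i2^i/\tau .$$
If these sizes have probability less than $\pi_i$, they are light. Otherwise they form class $i$. Choose the power of two $J_i$ so that $p_i\in[\pi_i,2\pi_i)$. Split the class by size into $J_i$ equally likely types, splitting atoms at random. Let $z_{ij}$ be the largest size of type $(i,j)$.

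We have $\sum_iJ_iw_i\le\tau\sum_iP_i2^{-i}\le2m$. Since $w_i>1$, this also gives $J_i\le m$. Moreover, $h^2/(p_i\tau)\le h^22^{-i}/w_i\le w_i$. So (1) holds.

Every item of type $(i,j+1)$ has size at least $z_{ij}$. Hence Lemma 1 applies with $e(x)=\sum_ip_i\mathbf 1[x\le2^{-i}]$. Since $\sum_{i<2h}w_i=O(h)$, it gives $\lambda(\nu)\le\lambda(\mu)+O(h/\tau)$. Likewise, $s_0$ and $\sum_ip_i\alpha_i$ are $O(h/\tau)$, and $\sum_i\alpha_i\le2$. Lemma 9 proves (i).

(ii) Before introducing containers, round every size down to an integer power of $b$. This does not increase $\lambda$, and a packing of the rounded items into unit bins is a packing of the true items into bins of size $b$.

PLAN now sees at most $2+2\log_bm\le2m$ distinct nonzero sizes, whose sum is at most $1+b/(b-1)$. Each size of probability at least $1/\tau$ forms a class with one type, and the other sizes are light. Then (1) holds, $\lambda(\nu)\le\lambda(\mu)$, and $s_0=O(1/\tau)$. Lemma 9 proves (ii). □

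## 5 Bins of size 4/3

At size $4/3$, bins that wait for small items can be given strictly more room than those items need.

**Theorem 11.** *Let $\mu$ be a known, finitely supported distribution on $(0,1]$, and let $m$ be sufficiently large. With $3m+6$ active bins of size $4/3$ and no repacking, any number $n$ of independent items can be packed on-line at expected cost at most $(1+2^{-\Omega(m)})\,n\lambda(\mu)+O(m)$. The constants are absolute.*

**Proof.** Call an item *large* if its size exceeds $2/3$, *coarse* if it lies in $(1/4,1/3]$, and *fine* if it is at most $1/4$. Fix an optimal solution $y$ for $\lambda(\mu)$. Give an item of size $z$ the *home* configuration $c$ with probability $a_{cz}y_c/\mu(z)$. Each position of $c$ is then filled at rate $y_c$ per step.

We keep three queues $Q_0,Q_1,Q_2$, each holding at most $m$ bins called *hosts*. Each host has a *credit*. Some items are *guests* of a queue and have a *load*. A guest enters the oldest host of its queue, or goes to overflow if the queue is empty. A host is closed when the loads it has received reach its credit. A new host that finds its queue full is closed at once.

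- In $Q_0$, guests are fine and their load is their size. A host with free space $f$ has credit $f-\frac14$.
- In $Q_1$ and $Q_2$, guests are coarse and have load 1. Hosts have credit 1 and 2, respectively.

Initially each queue holds $m$ empty bins, each with credit 1. Overflow items will have size at most $1/3$, so closed overflow bins have contents greater than 1.

The treatment of an item depends on its home.

*Case A: the home has a large item $1-d$, and otherwise only fine items.* The large item opens a host of $Q_0$, with credit $d+\frac1{12}\ge1.05\,d$. The fine items, of total size at most $d$, are guests of $Q_0$.

*Case B: the home has a large item and a coarse item.* Its other items have total size below $\frac1{12}$, and they are guests of $Q_0$. Let these configurations have total weight $\beta$. Order them by the size of the coarse item. Split them into a lower part of weight $0.65\beta$ and an upper part of weight $0.35\beta$, dividing one configuration if necessary.

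- Lower coarse items are guests of $Q_2$, and upper coarse items are guests of $Q_1$.
- Upper large items open hosts of $Q_2$. Such a host has room for its own coarse item plus $1/3$, and hence for any two lower coarse items.
- A lower large item opens a host of $Q_1$ with probability $37/65$. Otherwise it opens a host of $Q_0$, with credit at least $1/3$.

The resulting rates are as follows.

| Queue | Credit | Load |
|---|---|---|
| $Q_0$ | at least $0.28\beta/3$ | at most $\beta/12$ |
| $Q_1$ | $0.37\beta$ | $0.35\beta$ |
| $Q_2$ | $0.70\beta$ | $0.65\beta$ |

*Case C: the home has no large item.* Items in $(\frac12,\frac23]$, $(\frac49,\frac12]$, $(\frac13,\frac49]$ and $(\frac14,\frac13]$ are packed separately, with 2, 2, 3 and 4 items per bin, respectively. A completed bin of the second kind becomes a host of $Q_0$. We attribute to each of its items $x$ the share $\frac{13}{24}-x\ge1.05(\frac12-x)$ of its credit.

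For a given home, let $f$ be the total size of its fine items. Let $D$ be the sum of $\frac12-x$ over its items in $(\frac49,\frac12]$. A fine item is a guest of $Q_0$ with probability $\min\{1,D/f\}$, and otherwise goes to overflow.

*The cost.* Ignore for now the guests that find an empty queue. We claim that each configuration costs at most one bin per unit of weight. This is clear in Cases A and B.

In Case C, a non-fine item outside $(\frac49,\frac12]$ costs at most its size. If $f\ge D$, the total cost is therefore at most the total size of the configuration. If $f<D$, all fine items are guests, and some item lies in $(\frac49,\frac12]$ and costs $\frac12$. The other items have total size below $\frac59$. They include either at most one non-fine item or exactly two, both coarse. So they cost at most $\frac12$. Altogether the expected cost is at most $n\lambda(\mu)+O(m)$.

*Empty queues.* Fix a queue. Let $l_u\in[0,1]$ and $c_u\in[0,2]$ be the load and the credit that item $u$ brings to it. These pairs are independent and identically distributed. All three cases give $\mathbb Ec_u\ge1.05\,\mathbb El_u$. Using $e^x\le1+x+x^2$ for $|x|\le1$,
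$$\mathbb Ee^{(l_u-c_u)/100}\le1+\tfrac1{100}\big(1.01\,\mathbb El_u-0.98\,\mathbb Ec_u\big)\le1 .$$

Suppose that the queue is empty before step $t$. Let $t_0$ be the last earlier time at which it was full. At that time $m-1$ hosts were untouched, and each had credit at least $\frac1{12}$. No later host was turned away, and at most one credited item is still waiting for its partner. Hence
$$\sum_{t_0<u<t}(l_u-c_u)\ge\frac{m-1}{12}-1 .$$
Apply the maximal inequality for nonnegative supermartingales, reading the items backwards from $t-1$. The probability that some $t_0$ satisfies this inequality is at most $e^{-(m-13)/1200}$. The event is independent of item $t$. So guests cause expected overflow at most $2^{-\Omega(m)}ns(\mu)$. □

## 6 The asymptotic random-order ratio

**Upper bounds.** Relative ranks turn a randomly ordered list into an exactly independent sequence. This lets us use the preceding algorithms without knowing the list.

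**Theorem 12.** *Let $b,r,K\ge1$. Suppose that for every finitely supported distribution $\mu$ on $(0,1]$ and every $N$, there is an on-line algorithm with $k-1$ active bins of size $b$ and no repacking whose expected cost on any $n\le N$ independent items is at most*
$$rn\lambda(\mu)+K\psi(Ns(\mu))+K.$$
*Then some on-line algorithm $A$ with $k$ active bins and no repacking satisfies, for every list $L$ in random order,*
$$\mathbb E[A_b(L)]\le r\,OPT(L)+O\big((r+K)\,\psi(OPT(L))\big).$$

**Proof.** Let $n=|L|$. Break ties between sizes by independent random labels, and condition on the resulting total order of $L$. The first two items go to overflow. For $S=1,2,4,\dots$, *phase* $S$ consists of positions $2S+1,\dots,4S$. Its *sample* $L_S$ consists of the first $S$ items. Let their sizes be $z_1\ge\dots\ge z_S$, and put $z_0=1$ and $V=s(L_S)$.

If $V<2$, the whole phase goes to overflow. Otherwise, define
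$$\gamma=2\sqrt{\ln V}+2,\qquad f(q)=z_{\lfloor(\sqrt q-\gamma)_+^2\rfloor}\quad(1\le q\le S).$$
Let $\mu$ be the law of $f(q)$ for uniform $q$. Start the assumed algorithm with $\mu$ and $N=2S$.

For the item at position $t$, let $B_t$ count the larger items in positions $S+1,\dots,t-1$. Draw $U_t$ uniformly from $(0,1)$, and put
$$q_t=\big\lceil S(B_t+U_t)/(t-S)\big\rceil .$$
Give the assumed algorithm a substitute item of size $f(q_t)$. The real item takes the substitute's place if it is no larger, and goes to overflow otherwise. Close the assumed algorithm's bins when the phase ends.

Given the sample, the remaining items are in uniformly random order. So the $B_t$ are independent and uniform on $\{0,\dots,t-S-1\}$. Consequently the substitutes are independent with law $\mu$.

Fix a nonempty phase, so that $n>2S$, and put $v=\mathbb EV=S\,s(L)/n$.

**Claim 4.** *The expected total size that this reduction sends to overflow in the phase is $O(\sqrt v)$.*

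**Proof.** The phase has expected total size at most $2v$, which settles the case $v<4$. Let $v\ge4$. Since $\mathrm{Var}\,V\le v$, the event $V<v/2$ has probability at most $4/v$. Given any sample, the phase has expected total size at most $4v$. So this event contributes $O(1)$.

Now condition on the identity of the item at position $t$. Let $\theta$ be the fraction of the other items that are larger, and let $H$ count the larger items in the sample. Put $a=\sqrt{\ln(v/2)}$. By (F2), except with probability $4/v$,
$$\sqrt H\ge\sqrt{\theta S}-a\qquad\text{and}\qquad\sqrt{B_t}\le\sqrt{\theta(t-S)}+a .$$
Since $q_t\le SB_t/(t-S)+2$, these inequalities imply $\sqrt{q_t}\le\sqrt H+2a+2$. If also $V\ge v/2$, then $f(q_t)\ge z_H$, and the item fits. The exceptions contribute at most $2v\cdot4/v$. □

**Claim 5.** *If $V\ge2$, then $S\lambda(\mu)\le\lambda(L_S)+O(\psi(V))$. In particular, $S\,s(\mu)=O(V)$.*

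**Proof.** Suppose that $j$ sample items have size at least $x$, so $j\le V/x$. Then $f(q)\ge x$ implies $\sqrt q<\sqrt{j+1}+\gamma$. Hence
$$S\mu[x,1]\le j+2(\gamma+1)\sqrt{V/x}+(\gamma+1)^2 .$$
Apply Lemma 1. □

**Claim 6.** *$\mathbb E\lambda(L_S)\le(S/n)\lambda(L)+O(\sqrt v)$.*

**Proof.** Put $p=S/n$, and let $H_j$ count the sample items among the $j$ largest items of $L$. The sequence $(H_j-pj)/(n-j)$ is a martingale, and $\mathrm{Var}\,H_j\le pj$. For $j_0\le n/2$, Doob's inequality gives
$$\mathbb E\max_{j\le j_0}|H_j-pj|=O\big(\sqrt{pj_0}\big).$$
Applying the same bound to the smallest items extends it to all $j_0\le n$.

Let $e(x)$ be this maximum with $j_0$ equal to the number of items of size at least $x$. As $j_0\le s(L)/x$, we have $\mathbb Ee(x)=O(\sqrt{v/x})$. Lemma 1 proves the claim. □

By these claims and the concavity of $\psi$, a phase with $n_S\le2S$ items contributes at most
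$$r\,\frac{n_S}{n}\,\lambda(L)+O\big((r+K)\psi(v)\big)$$
to the expected cost. The value $v$ doubles from phase to phase and never exceeds $OPT(L)$. Summing over the phases proves the theorem. □

**Proof of Theorem 3.** Choose absolute constants $C_1$ and $m_0$, with $m_0$ a power of two, so that Theorem 10(i) holds for $m\ge m_0$ with fewer than $C_1m$ active bins. Given $\mu$ and $N$, put $V=Ns(\mu)$. Let $m$ be the largest power of two not exceeding
$$\min\big\{k/C_1,\ \max\{m_0,\psi(V)\}\big\}.$$
Then $m=O(\psi(V)+1)$. For $n\le N$ we have $n\lambda(\mu)\le2V$, and so
$$n\lambda(\mu)\frac{\log m}m=O\Big(n\lambda(\mu)\frac{\log k}k+\psi(V)+1\Big).$$
Theorem 12 applies with $r=1+O(\log k/k)$ and $K=O(1)$. □

**Proof of Corollary 4.** Items of size 1 give the lower bound. For the upper bound, divide all sizes by $b$ and apply Theorem 3. The scaled list has optimum at most $\lceil OPT(L)/\lfloor b\rfloor\rceil$. □

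**Lower bounds.** These use only two properties of an algorithm: closed bins never change, and at most $k$ bins are active between arrivals.

**Theorem 13.** *Fix $b\in[1,2)$. For sufficiently large $k$, the quantity $R^{rep}_k(b)-1$ is*

*(i) $\Omega(\log k/k)$ if $b=1$;*

*(ii) $\Omega(1/k)$ if $b<4/3$;*

*(iii) at least $2^{-O(k)}$ in all cases.*

**Proof.** Each construction has $n$ independent, identically distributed items, which are *large* or *small* with equal probabilities. No bin holds two large items. Sizes are bounded away from 0, and $\mathbb E\,OPT=n/2+o(n)$. Given their multiset, such items arrive in uniformly random order. So it suffices to bound from below the expected number of bins without a large item, as a fraction of $n$. Cut the input into windows of $T$ consecutive items.

(i) Take sizes uniform on $(1/3,2/3)$. An item $x$ is large if $x>1/2$, and its *height* is $6|x-1/2|$. A small and a large item fit together exactly when the small one is at least as high. Divide the heights into many equal intervals, and pair large items with small items from the next higher interval. This shows that $\mathbb E\,OPT=n/2+o(n)$.

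Call a small and a large item *matched* if they share a bin in the algorithm's final packing. Any moment between two arrivals separates at most $2k$ matched pairs, because the earlier item of such a pair must still be in an active bin.

Fix a window, and let $u$ be the expected number of its small items that are unmatched. In expectation, at most $u+4k$ small items are not matched within the window. The same holds for large items, since the two kinds have equal expected numbers.

Draw item $i$ of the window at abscissa $i/T$ and at its height. The pairs within the window have total horizontal length at most $2k$. Their total vertical length is the sum of the heights of their small items minus that of their large items. Over the whole window these two sums have equal expectations. So the expected vertical length is at most $u+4k$.

Replace the abscissas by the order statistics of $T$ independent uniform numbers. This moves the points by $O(\sqrt T)$ in expected total length. The points now form an independent uniform sample of the square, with independent fair labels "small" and "large". Delete random points of the more frequent kind until the numbers agree. This deletes at most $\sqrt T$ points in expectation. Complete the surviving pairs to a perfect matching arbitrarily. Its expected length is $O(u+k+\sqrt T)$, and by (F3) it is $\Omega(\sqrt{T\log T})$.

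Take $T=\lceil Ck^2/\log k\rceil$ with a large constant $C$. Then $u=\Omega(\sqrt{T\log T})$, so $u/T=\Omega(\log k/k)$ in every window. Unmatched small items lie in bins without a large item, at most two per bin. This proves (i).

(ii) Take the sizes $2/3$ and $1/3$. As $b<4/3$, a bin holds at most three items, and a large item has at most one companion. Each boundary of a window separates at most $3k$ matched pairs. Therefore the number of unmatched small items in a window is at least
$$(\#\text{small}-\#\text{large})_+-6k .$$
For $T=Ck^2$ with a large integer $C$, this has expectation at least $k$. Hence the expected number of bins without a large item is $\Omega(n/k)$.

(iii) Fix $x\in(b/2,1)$, and take the sizes $x$ and $1-x$. Let $T=\lfloor2kb/(1-x)\rfloor+1$. With probability $2^{-T}$, a window contains only small items, and their total size then exceeds $2kb$.

At its start, at most $k$ large items are in active bins. So the bins closed with a large item during the window hold total size at most $kb$. The bins that are active at its end hold at most another $kb$. Hence some bin is closed during the window without a large item. The expected number of such bins is at least $\lfloor n/T\rfloor2^{-T}$. □

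**Proof of Theorem 2.** The lower bounds are Theorem 13. The upper bound for $b=1$ is Theorem 3. For $1<b<4/3$ apply Theorem 12 to Theorem 10(ii), and for $4/3\le b<2$ apply it to Theorem 11. In both cases take $m=\Theta(k)$ and $K=O(k)$. For fixed $k$, the additive term is $o(OPT(L))$. □

For further background on the worst-case bounded space results used for comparison here, see the survey [4].
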